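\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Bem}{B^{\mathrm{em}}}
\newcommand{\Hem}{H^{\mathrm{em}}}

\title{The Limit of the em-Algorithm for Sparse quasi-Newton Updates:\\
Obstructions to a Simple Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanamori and Ohara proposed an em-algorithm which alternates the DFP update with the
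Kullback-Leibler projection onto sparse positive definite matrices. They asked for a
simple characterization of its limit when the secant condition is compatible with the
sparsity pattern. We answer in the negative, in two precise senses. Unless the pattern is
diagonal or full, the map from the data to the limit is not definable in any o-minimal
structure, and it is not differentially algebraic on any open set of data. In particular,
it is not the projection with respect to any divergence built from algebraic functions,
powers, exponentials and logarithms. We also prove a lower bound for approximate
characterizations. Suppose that the pattern is not block diagonal and has at most $n/3$
entries in each row, or that it is tridiagonal with $n\geq5$. Then, in the worst case and
up to a constant depending on the formula, no o-minimally definable formula approximates the limit
better in relative condition number than the matrix before the update does. For block
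diagonal patterns, the limit is a blockwise Broyden update, and an explicit formula
attains the square root of this trivial bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This article is concerned with the matrix to which a sparse quasi-Newton update converges
when it is repeated with a fixed secant pair. Consider the minimization of a smooth
function $f:\R^n\to\R$. A quasi-Newton method keeps a positive definite approximation $B$
of the Hessian. After a step $s$ with gradient difference $y$, it moves $B$ to the secant
manifold
\[
 \cM=\{P\in\PD(n)\mid Ps=y\}.
\]
Put $H=B^{-1}$ and $\sigma=s^\top y>0$. The two standard updates $B^{DFP}[B;s,y]$ and
$B^{BFGS}[B;s,y]$ have the inverses
\begin{align*}
 H^{DFP}&=H-\frac{Hyy^\top H}{y^\top Hy}+\frac{ss^\top}{\sigma},\\
 H^{BFGS}&=\Big(I-\frac{sy^\top}{\sigma}\Big)H\Big(I-\frac{ys^\top}{\sigma}\Big)
 +\frac{ss^\top}{\sigma}.
\end{align*}
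Fletcher \cite{F91} characterized them by means of the Kullback-Leibler (KL) divergence
\[
 \KL(P,Q)=\tr(PQ^{-1})-\log\det(PQ^{-1})-n.
\]
Over $P\in\cM$, the DFP update minimizes $\KL(B,P)$ and the BFGS update minimizes
$\KL(P,B)$.

For large problems the approximation should be sparse. Let the pattern
$F\subset\{1,\ldots,n\}^2$ be a symmetric index set containing the diagonal, and define
\[
 \cS=\{P\in\PD(n)\mid P_{ij}=0\ \text{for}\ (i,j)\notin F\},\qquad
 \Pi(Q)=\mathop{\rm argmin}_{P\in\cS}\KL(P,Q).
\]
Yamashita \cite{Y08} applies a standard update and then $\Pi$. Kanamori and Ohara
\cite[Section 5.1]{KO1} repeat these two steps. With the BFGS update this is their
Algorithm~2. Its limit $B^\star$ minimizes $\KL(\cdot,B)$ over $\cM\cap\cS$, so it is
Fletcher's sparse update \cite{F95}. With the DFP update it is their Algorithm~1,
\begin{equation}
 \label{eq:em}
 B^{(0)}=B\in\cS,\qquad \bar B^{(t)}=B^{DFP}[B^{(t)};s,y],\qquad
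 B^{(t+1)}=\Pi(\bar B^{(t)}),
\end{equation}
which is an em-algorithm in the sense of Amari \cite{A95}. They pose the open problem of
giving a simple characterization of the limit of \eqref{eq:em} when
$\cM\cap\cS\neq\emptyset$. We write $\Bem=\Bem[B;s,y]$ for this limit. By analogy with
Algorithm~2, one might expect $\Bem$ to minimize $\KL(B,\cdot)$, or some other divergence,
over $\cM\cap\cS$.

We show that this expectation fails in a strong sense. The word ``simple'' is informal,
and we give it two broad meanings. A map is \emph{tame} if it is definable in an o-minimal
structure. This class contains the unique solutions of all variational problems written
with algebraic functions, powers, exponentials and logarithms. The second class, that of
\emph{differentially algebraic} maps, accounts for formulae which hold only locally. To
measure approximation we use the relative condition number
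\[
 \kappa(P,Q)=\lambda_{\max}(P^{-1}Q)/\lambda_{\min}(P^{-1}Q).
\]
Our results are as follows.
\begin{itemize}
 \item If $F$ is neither diagonal nor full, then $\Bem$ is not tame and is nowhere
       differentially algebraic (Theorem~\ref{thm:exact}).
 \item Suppose that the graph of $F$ contains an induced path on three vertices and a
       fourth vertex adjacent to none of them. Then for every tame formula $\Psi$ there
       are $c>0$ and a segment of data along which
       \[
	\kappa(\Psi,\Bem)\geq c\,\kappa(B,\Bem)\longrightarrow\infty
       \]
       (Theorem~\ref{thm:lower}). The formula $\Psi=B$ shows that the order is sharp.
 \item If $F$ is block diagonal, then $\Bem$ is a blockwise Broyden update whose
       parameters are explicit series. An algebraic formula $\Psi$ then achieves
       $\kappa(\Psi,\Bem)\leq\kappa(B,\Bem)^{1/2}$ (Theorems~\ref{thm:block}
       and~\ref{thm:sqrt}).
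\end{itemize}

We know of no earlier work that determines the limit of \eqref{eq:em}. The theory of
Bregman retractions \cite{BC03}, to which \cite{KO1} refers, gives conditions for
convergence to some feasible point. The sequel \cite{KO2} and the recent counterexamples
to DFP convergence \cite{L26} deal with the outer iteration of dense methods. Tameness is
a standard notion of simplicity in optimization \cite{I09}. The counterexamples of
\cite{BP22} use specially constructed convex functions, whereas each step of \eqref{eq:em}
is semialgebraic and tameness is lost only in the limit. Non-tame sets generated by
iteration have been studied in model theory \cite{MT06}.

The article is organized as follows. Section~\ref{sec:prelim} shows that the limit exists
and introduces the two classes of maps. Section~\ref{sec:block} treats block diagonal
patterns. Exact characterizations are ruled out in Section~\ref{sec:exact}, and the lower
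bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses the
scope of the results. Two proofs are deferred to the Appendix.

We use the following notation. The cone of $n$ by $n$ symmetric positive definite matrices
is $\PD(n)$, the semidefinite order is $\preceq$, and $e_i$ is the $i$-th unit vector. The
linear span of $\cS$ is $\cL$. The graph of $F$ has the vertices $1,\ldots,n$ and an edge
$\{i,j\}$ for each $(i,j)\in F$ with $i\neq j$; it need not be chordal. We call $F$ block
diagonal if its graph is a disjoint union of cliques. The inverses of $B^{(t)}$ and $\Bem$
are $H^{(t)}$ and $\Hem$.

\section{The em-Limit and Two Classes of Simple Maps}
\label{sec:prelim}
We first establish the basic properties of the limit. Then we define the two classes and
exhibit a function which belongs to neither.

\subsection{Existence and Analyticity of the Limit}
The function $\KL(\cdot,Q)$ has compact sublevel sets in $\PD(n)$ and a positive definite
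Hessian. Hence $\Pi(Q)$ exists, and it is the unique matrix in $\cS$ whose inverse agrees
with $Q^{-1}$ on $F$. By the implicit function theorem, $\Pi$ is real analytic. The same
characterization gives the Pythagorean relation
\begin{equation}
 \label{eq:pyth}
 \KL(G,Q)=\KL(G,\Pi(Q))+\KL(\Pi(Q),Q),\qquad G\in\cS.
\end{equation}
With $u=H^{(t)}y$ and $q_t=y^\top u$, the iteration \eqref{eq:em} is determined by
\begin{equation}
 \label{eq:rec}
 H^{(t+1)}_{ij}=H^{(t)}_{ij}-\frac{u_iu_j}{q_t}+\frac{s_is_j}{\sigma}
 \quad\text{for }(i,j)\in F,\qquad B^{(t+1)}\in\cS.
\end{equation}

\begin{definition}[feasible and regular data]
 The set of feasible data is
 \[
  \cD=\{(B,s,Gs)\mid B,G\in\cS,\ s\neq0\}.
 \]
 Feasible data are regular if for every $i$ there is $j$ with $(i,j)\in F$ and
 $s_j\neq0$. The set of regular data is denoted by $\Omega$.
\end{definition}

For regular data the linear map $\cL\ni\Delta\mapsto\Delta s\in\R^n$ is onto. Indeed, a
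nonzero multiple of $e_i$ is obtained from $\Delta=e_ie_i^\top$ if $s_i\neq0$, and from
$\Delta=e_ie_j^\top+e_je_i^\top$ if $s_i=0\neq s_j$. Hence $\Omega$ is open in
$\cL\times\R^n\times\R^n$. Perturbing $s$ with $G$ fixed shows that $\Omega$ is dense in
$\cD$.

The next lemma rests on the dual form of the trace and determinant identity of Byrd and
Nocedal \cite{BN89}. This tool was applied to sparse updates in \cite{Y08}.

\begin{lemma}
 \label{lem:conv}
 For all data in $\cD$, the sequences $B^{(t)}$ and $\bar B^{(t)}$ converge to a common
 limit $\Bem\in\cM\cap\cS$.
\end{lemma}
\begin{proof}
 Let $G\in\cM\cap\cS$ and $a=q_t/\sigma$. Since $\det\bar B^{(t)}=a\det B^{(t)}$ and
 $Gs=y$, we have
 \begin{align*}
  \KL(G,B^{(t)})-\KL(G,\bar B^{(t)})
  &=\frac{u^\top Gu}{q_t}-1-\log a\\
  &=\frac{(u-as)^\top G(u-as)}{q_t}+(a-1-\log a).
 \end{align*}
 Both terms are non-negative. By \eqref{eq:pyth}, the sequence $\KL(G,B^{(t)})$ is
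 non-increasing and both terms tend to zero. Thus $a\to1$, $u\to s$, and $B^{(t)}$ stays
 in a compact subset of $\PD(n)$. Any cluster point $G'$ therefore lies in $\cM\cap\cS$.
 The sequence $\KL(G',B^{(t)})$ is non-increasing and has a subsequence tending to zero,
 so $B^{(t)}\to G'$. The DFP map is continuous and fixes $G'$, so
 $\bar B^{(t)}\to G'$ as well.
\end{proof}

\begin{lemma}
 \label{lem:analytic}
 The map $\Bem$ is real analytic on $\Omega$. On $\Omega$, every partial derivative of
 $B^{(t)}$ with respect to the data converges to the corresponding derivative of $\Bem$.
\end{lemma}
The proof is given in Appendix~\ref{app:analytic}.

\begin{remark}
 In \cite{KO1} the projection onto $\cS$ may also come from another potential. We use the
 KL divergence because it is the one for which the DFP step is the matching projection.
 With other potentials the limit need not exist. Take $n=2$, the diagonal pattern,
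 $s=y=(1,1)^\top$, and the power potential $(1-(\det P)^\gamma)/\gamma$ with
 $0<\gamma<1/2$. Its projection preserves the diagonal of $(\det P)^\gamma P^{-1}$. For
 $H^{(t)}=h_tI$ this gives $h_{t+1}^{1-2\gamma}=h_t^{-\gamma}(1+h_t)/2$. Hence
 $h_t\to\infty$ whenever $h_0>2^{1/\gamma}$.
\end{remark}

\subsection{Tame Maps and Differentially Algebraic Maps}
A \emph{structure} is a family of subsets of the spaces $\R^N$, $N\geq1$, which contains
the semialgebraic sets and is closed under Boolean operations, products and projections.
Its members are called definable, and so are the maps whose graphs are members. A set
described by a first-order formula in definable sets is definable. In particular,
derivatives of definable functions are definable, and so are their limits with respect to
a real variable. A structure is \emph{o-minimal} if each definable subset of $\R$ is a
finite union of points and intervals. In that case every definable function on an interval
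has one-sided limits in $[-\infty,\infty]$. See \cite{DM96} for these facts.

\begin{definition}[tame map]
 A map is tame if it is definable in some o-minimal structure.
\end{definition}

\begin{example}
 \label{ex:tame}
 The structure $\R_{\rm an,exp}$ is o-minimal \cite{DM96}. It contains $\exp$, $\log$, all
 real powers, and the restrictions of analytic functions to compact boxes. Let
 $d(P,B,s,y)$ be tame, and suppose that it has a unique minimizer $P\in\cM\cap\cS$ for
 each $(B,s,y)\in\cD$. Being a minimizer is a first-order condition, so the minimizer is a
 tame function of the data. The divergences in the examples of \cite{KO1} are all tame, in
 either order of the arguments. Fletcher's update $B^\star$ is tame, and so is $B^{(t)}$
 for each fixed $t$.
\end{example}

\begin{definition}[differentially algebraic map]
 An analytic map on an open ball is differentially algebraic if the coordinates, the
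 components of the map and all their partial derivatives generate a field of finite
 transcendence degree over $\R$.
\end{definition}
This class contains the elementary functions, including the trigonometric ones. It is
closed under composition and under the solution of non-degenerate systems of equations
\cite{H19}.

\subsection{A Lambert Series}
For $0<\lambda<1$ let
\[
 L_\lambda(x)=\sum_{t=0}^\infty\frac{\lambda^tx}{1+\lambda^tx}.
\]
This function is meromorphic on $\mathbb{C}$, its poles are $-\lambda^{-t}$ for $t\geq0$,
and
\begin{equation}
 \label{eq:lambert}
 L_\lambda(x)-L_\lambda(\lambda x)=\frac{x}{1+x}.
\end{equation}

\begin{lemma}
 \label{lem:lambert}
 \begin{description}
  \item[(a)] If the restriction of $L_\lambda$ to $(0,\infty)$ is definable in a
	     structure, then so is $\Z$. Hence this restriction is not tame.
  \item[(b)] The function $L_\lambda$ satisfies no nontrivial algebraic differential
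	     equation over $\mathbb{C}(x)$.
 \end{description}
\end{lemma}
\begin{proof}[Proof of (a)]
 Put $\Theta(x)=L_\lambda(x)-L_\lambda(\lambda/x)$. Applying \eqref{eq:lambert} at $x$ and
 at $1/x$ gives $\Theta(x)-\Theta(\lambda x)=1$. Thus $\Theta(x)-\Theta(\lambda^kx)=k$ for
 $k\in\Z$. Conversely, let $c>0$ and suppose that $\Theta(x)-\Theta(cx)$ is constant for
 $x>0$. Then it is constant as a meromorphic function on $\mathbb{C}\setminus\{0\}$. The
 set of poles of $\Theta$ is exactly $\{-\lambda^k\mid k\in\Z\}$, and multiplication by
 $c$ must preserve it. So $c$ is an integer power of $\lambda$. Therefore
 \[
  \Z=\{k\in\R\mid \exists c>0\ \forall x>0:\ \Theta(x)-\Theta(cx)=k\}.\qedhere
 \]
\end{proof}
Part (b) is known; see \cite{ADH21} for a general theorem on linear difference equations.
For completeness, Appendix~\ref{app:holder} gives a short proof by H\"older's method
\cite{H87}.

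\section{The em-Limit for Block Diagonal Patterns}
\label{sec:block}
In this section $F$ is block diagonal and the data are feasible. A subscript $C$ denotes
the restriction to a block $C$. If $s_C=0$, then $y_C=0$ and the block is never changed.
Otherwise $p_C=s_C^\top y_C$ is positive. In that case we consider the Broyden family
\[
 H_C(\phi)=(1-\phi)H_C^{BFGS}+\phi H_C^{DFP}
\]
computed from $(B_C,s_C,y_C)$. Put $q_{C,t}=y_C^\top H^{(t)}_Cy_C$ and
$\pi_{C,t}=q_{C,t}/q_t$. By \eqref{eq:rec}, these numbers obey the scalar recursion
\begin{equation}
 \label{eq:scalar}
 q_{C,t+1}=(1-\pi_{C,t})\,q_{C,t}+\frac{p_C^2}{\sigma},\qquad q_t=\sum_Cq_{C,t}.
\end{equation}

\begin{theorem}[blockwise Broyden form]
 \label{thm:block}
 For every block with $s_C\neq0$ we have $\Hem_C=H_C(\phi_C)$, where
 \[
  \phi_C=q_{C,0}\sum_{t=0}^\infty\frac1{q_t}\prod_{j<t}(1-\pi_{C,j})^2\in(0,1].
 \]
\end{theorem}
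\begin{proof}
 Let $R=I-s_Cy_C^\top/p_C$ and $v_t=RH_C^{(t)}y_C$. Since $Rs_C=0$, Eq.~\eqref{eq:rec}
 yields
 \[
  v_{t+1}=(1-\pi_{C,t})v_t,\qquad
  RH_C^{(t+1)}R^\top=RH_C^{(t)}R^\top-\frac{v_tv_t^\top}{q_t}.
 \]
 A symmetric matrix $X$ with $Xy_C=s_C$ satisfies $X=RXR^\top+s_Cs_C^\top/p_C$. Applying
 this to $\Hem_C$ and to $H_C^{DFP}$, we find
 \[
  \Hem_C=H_C^{BFGS}-\sum_{t=0}^\infty\frac{v_tv_t^\top}{q_t},\qquad
  H_C^{DFP}=H_C^{BFGS}-\frac{v_0v_0^\top}{q_{C,0}}.
 \]
 This proves the formula. By \eqref{eq:scalar} we have
 $q_{C,0}\prod_{j<t}(1-\pi_{C,j})\leq q_{C,t}$. Hence
 $0<\phi_C\leq\sum_t\pi_{C,t}\prod_{j<t}(1-\pi_{C,j})\leq1$.
\end{proof}

\begin{example}
 Take the blocks $\{1,2\}$ and $\{3\}$, and let $B=I$, $s=(2,2,2)^\top$ and
 $y=(1,0,1)^\top$. Both blocks have $q_{C,t}=2-2^{-t}$ and $\pi_{C,t}=1/2$. Thus
 \[
  \phi_C=\sum_{k=1}^\infty\frac{1}{2^k(2^k-1)}=E-1,\qquad
  \Hem=\begin{pmatrix}2&2&0\\2&5-E&0\\0&0&2\end{pmatrix}.
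 \]
 Here $E=\sum_{k\geq1}(2^k-1)^{-1}=1.6066\ldots$ is the Erd\H{o}s-Borwein constant, which
 is irrational \cite{E48}. The minimizers of $\KL(\cdot,B)$ and $\KL(B,\cdot)$ over
 $\cM\cap\cS$ are the blockwise BFGS and DFP updates. They have $4$ and $3$, respectively,
 in place of $5-E$.
\end{example}

Replacing the series by an algebraic expression gives a nontrivial approximation. Define
$\Psi$ blockwise by $\Psi_C=B_C$ if $s_C=0$, and otherwise by
\[
 \Psi_C^{-1}=H_C\bigg(\frac{\sqrt{ab}}{1+\sqrt{ab}}\bigg),\qquad
 a=\frac{y_C^\top H_Cy_C}{p_C},\quad b=\frac{s_C^\top B_Cs_C}{p_C}.
\]

\begin{theorem}
 \label{thm:sqrt}
 For a block diagonal pattern, this semialgebraic formula satisfies
 $\kappa(\Psi,\Bem)\leq\kappa(B,\Bem)^{1/2}$ on $\cD$.
\end{theorem}
\begin{proof}
 In a block with $s_C=0$ or $v_0=0$ we have $\Psi_C=\Bem_C$. If all blocks are of this
 kind, there is nothing to prove. Consider any other block. There $s_C$ and $H_Cy_C$ span
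 a plane $Z$. The family $H_C(\phi)$ varies by a matrix of rank one, so
 \[
  \det H_C(\phi)/\det H_C=(1-\phi)b+\phi/a.
 \]
 For $\Psi_C^{-1}$ this ratio is $\sqrt{b/a}$. For $\Hem_C$ it is a number
 $\delta\in[1/a,b]$, since $ab\geq1$ and $\phi_C\in(0,1]$. The eigenvalues of
 $\Psi_C\Hem_C$ are therefore $1$ and $\xi=\delta\sqrt{a/b}$.

 The matrix $\Hem_CB_C$ is self-adjoint for the inner product given by $B_C$, and the
 range of $\Hem_CB_C-I$ lies in $Z$. So its eigenvalues $\mu_1\leq\mu_2$ on $Z$ have the
 product $\delta$. Its Rayleigh quotient at $H_Cy_C$ is $1/a$, and that of its inverse at
 $s_C$ is $1/b$. Hence $\mu_1\leq1/a$ and $b\leq\mu_2$, which gives
 \[
  \mu_1\leq\delta/b\leq1\leq a\delta\leq\mu_2.
 \]
 Both $1$ and $\xi^2=(\delta/b)(a\delta)$ thus lie in $[\mu_1,\mu_2]$. Consequently, the
 square of every eigenvalue of $\Psi\Hem$ lies between the extreme eigenvalues of
 $\Hem B$.
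\end{proof}

\section{Non-Existence of Exact Characterizations}
\label{sec:exact}
We return to arbitrary patterns. The Lambert series turns out to be a second derivative of
the limit, even for data generated by the objective function $\|\cdot\|^2/2$.

Suppose that $F$ is neither diagonal nor full. Extend two non-adjacent vertices to a
maximal independent set $J$ of the graph, and put $m=|J|\geq2$. The graph has an edge, so
there is a vertex $v\notin J$. Let $e_J=\sum_{i\in J}e_i$ and
$I_J=\sum_{i\in J}e_ie_i^\top$. For $x>0$ and $\varepsilon\in\R$ consider the data
\begin{equation}
 \label{eq:family1}
 B^{-1}=I+xI_J,\qquad s=y=e_J+\varepsilon e_v.
\end{equation}
They are feasible because $I\in\cM\cap\cS$, and they are regular because $J$ is maximal.

\begin{lemma}
 \label{lem:second}
 For the data \eqref{eq:family1} and $\lambda=1-1/m$, we have
 \[
  \frac{\partial^2\Hem_{vv}}{\partial\varepsilon^2}\bigg|_{\varepsilon=0}
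  =\frac2m\,L_\lambda(x).
 \]
\end{lemma}
\begin{proof}
 We show by induction that, for fixed $x$ and $t$,
 \[
  H^{(t)}=I+\lambda^txI_J+O(\varepsilon^2).
 \]
 Suppose that this holds for $t$, and put $h=1+\lambda^tx$. Then
 \[
  u=he_J+\varepsilon e_v+O(\varepsilon^2),\qquad q_t=mh+O(\varepsilon^2),\qquad
  \sigma=m+\varepsilon^2.
 \]
 In both $ss^\top/\sigma$ and $uu^\top/q_t$ the term of first order is
 $\varepsilon(e_Je_v^\top+e_ve_J^\top)/m$. These terms cancel, and
 \[
  (\bar B^{(t)})^{-1}=I+\lambda^txI_J-\frac{\lambda^tx}{m}e_Je_J^\top+O(\varepsilon^2).
 \]
 Since $J$ is independent, $e_Je_J^\top$ agrees with $I_J$ on $F$. So at $\varepsilon=0$
 the right-hand side agrees on $F$ with the diagonal matrix $I+\lambda^{t+1}xI_J$. The
 smoothness of $\Pi$ completes the induction.

 The $(v,v)$ entry of \eqref{eq:rec} now reads
 \[
  H^{(t+1)}_{vv}-H^{(t)}_{vv}=\frac{\varepsilon^2}{\sigma}-\frac{u_v^2}{q_t}
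  =\frac{\varepsilon^2}{m}\cdot\frac{\lambda^tx}{1+\lambda^tx}+O(\varepsilon^3).
 \]
 Thus the second derivative of $H^{(t)}_{vv}$ at $\varepsilon=0$ is a partial sum of
 $(2/m)L_\lambda(x)$. Lemma~\ref{lem:analytic} allows us to let $t\to\infty$.
\end{proof}

\begin{theorem}
 \label{thm:exact}
 For a pattern $F$ the following statements are equivalent.
 \begin{description}
  \item[(a)] $F$ is diagonal or full.
  \item[(b)] The map $\Bem:\cD\to\PD(n)$ is tame.
  \item[(c)] The map $\Bem$ is differentially algebraic on some open ball in $\Omega$.
 \end{description}
 If (a) fails, every structure in which $\Bem$ is definable contains $\Z$.
\end{theorem}
\begin{proof}
 For the full pattern, $\Bem=B^{DFP}$. For the diagonal pattern, $\Bem_{ii}=y_i/s_i$ if
 $s_i\neq0$, and $\Bem_{ii}=B_{ii}$ otherwise. So (a) implies (b) and (c).

 Suppose that (a) fails. If $\Bem$ is definable in a structure, then so is $L_\lambda$ on
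 $(0,\infty)$, by Lemma~\ref{lem:second}. By Lemma~\ref{lem:lambert}(a) the structure
 contains $\Z$. Hence (b) fails.

 Assume now that (c) holds on a ball $U$. Let $\Omega_+$ be the set of regular data with
 $s\geq0$. The non-negative vectors $s$ satisfying the regularity condition form a convex
 set. So $\Omega_+$ is the image of a convex set under $(B,G,s)\mapsto(B,s,Gs)$, and it is
 connected. For a diagonal matrix $T$ with diagonal entries $\pm1$, the change of data
 $(B,s,y)\mapsto(TBT,Ts,Ty)$ preserves $\Omega$ and replaces $\Bem$ by $T\Bem T$. We may
 therefore assume that $U$ meets $\Omega_+$. Define
 \[
  X=-\sum_{i\in J}B_{ii}^2\frac{\partial}{\partial B_{ii}},\qquad
  Y=\frac{\partial}{\partial s_v}+\frac{\partial}{\partial y_v}.
 \]
 On the family \eqref{eq:family1} these operators act as $\partial/\partial x$ and
 $\partial/\partial\varepsilon$. By (c), the functions $X^kY^2\Hem_{vv}$, $k\geq0$,
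 satisfy a nontrivial polynomial relation with constant coefficients on $U$. By
 analyticity the relation holds on the connected component of $\Omega$ containing $U$, and
 hence on $\Omega_+$. Restrict it to \eqref{eq:family1} with $\varepsilon=0$. By
 Lemma~\ref{lem:second} we obtain a nontrivial algebraic differential equation for
 $L_\lambda$, which contradicts Lemma~\ref{lem:lambert}(b).
\end{proof}

Combined with Example~\ref{ex:tame}, the theorem excludes every tame least-change
principle.

\begin{corollary}
 Let $F$ be neither diagonal nor full. There is no tame function $d(P,B,s,y)$ such that,
 for all feasible data, $\Bem$ is the unique minimizer of $d(\cdot,B,s,y)$ over
 $\cM\cap\cS$.
\end{corollary}

\section{A Lower Bound for Approximate Characterizations}
\label{sec:lower}
Theorem~\ref{thm:exact} leaves room for a tame formula that is always close to $\Bem$, and
Theorem~\ref{thm:sqrt} gives a result in this direction. We now show that for the
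following patterns even a bound of the form $o(\kappa(B,\Bem))$ is impossible. The formula
$\Psi$ is not required to be sparse or to satisfy the secant condition.

\begin{theorem}
 \label{thm:lower}
 Suppose that the graph of $F$ contains an induced path on three vertices and a fourth
 vertex adjacent to none of them. Let $\Psi:\cD\to\PD(n)$ be tame. Then there are a
 constant $c>0$ and feasible data $(B,s(\tau),y)$, $0<\tau\leq1$, with $s(\tau)$ affine in
 $\tau$, such that $\kappa(B,\Bem)\to\infty$ as $\tau\to0$ and
 \[
  \kappa(\Psi,\Bem)\geq c\,\kappa(B,\Bem)
 \]
 for all sufficiently small $\tau$.
\end{theorem}

The idea is to make $\Hem$ nearly singular. The limiting null vector will depend on a
Lambert series, and any approximation better than the trivial one must reproduce this
vector exactly.

\subsection{The Iteration on Four Vertices}
Label the path $1$--$2$--$3$ and the fourth vertex $4$. On the remaining coordinates we
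let $s$ and $y$ vanish and let $B$ be a separate identity block. By \eqref{eq:rec} this
block stays fixed and uncoupled, so it suffices to compute the leading $4$ by $4$ block.
For $x>0$, $0<\varepsilon\leq1/2$ and $0<\tau\leq1$, take
\begin{equation}
 \label{eq:family2}
 B^{-1}=\diag(1,1,1+x,1+x),\quad s=(\tau\varepsilon,0,1,1)^\top,\quad
 y=(\varepsilon,\varepsilon,1,1)^\top.
\end{equation}
The data are feasible, since
$\diag(1/\tau,1,1,1)+\varepsilon(e_2e_3^\top+e_3e_2^\top)$ belongs to $\cM\cap\cS$.

Consider the matrices
\begin{equation}
 \label{eq:form}
 H=hzz^\top+D,\qquad z=(z_1,1,z_3,0)^\top,\quad D=\diag(a,0,b,d),
\end{equation}
with $h,a,b,d>0$. Their inverses
\begin{equation}
 \label{eq:inverse}
 H^{-1}=\frac{e_2e_2^\top}{h}+\sum_{i\neq2}\frac{(e_i-z_ie_2)(e_i-z_ie_2)^\top}{D_{ii}}
\end{equation}
have the required pattern.

\begin{lemma}
 \label{lem:four}
 There is a continuous function $\rho(x,\varepsilon,\tau)$ on
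 $(0,\infty)\times[0,1/2]\times[0,1]$ with
 \[
  \rho(x,0,0)=\frac{L_{1/2}(x)}{2x}
 \]
 such that, for the data \eqref{eq:family2}, $\Hem$ has the form \eqref{eq:form} with
 \[
  D=\diag(\tau,0,1,1),\qquad \tfrac12\leq h\leq1,\qquad
  z_1=-\varepsilon^2\rho,\qquad z_3=-\varepsilon(1+z_1).
 \]
\end{lemma}
\begin{proof}
 Let $H$ have the form \eqref{eq:form}. Write $z^\top y=\varepsilon w$, and put
 \[
  r=y^\top Dy=\varepsilon^2a+b+d,\qquad q=y^\top Hy=r+\varepsilon^2hw^2,\qquad
  \hat z=z-\frac{\varepsilon w}{r}Dy.
 \]
 Expanding with $Hy=\varepsilon hwz+Dy$ gives
 \[
  H^{DFP}=\frac{hr}{q}\hat z\hat z^\top
  +\Big(D-\frac{Dyy^\top D}{r}+\frac{ss^\top}{\sigma}\Big).
 \]
 The second row and column of the matrix in parentheses vanish. Every off-diagonal
 position of the pattern involves the index $2$, so only the diagonal of that matrix
 affects the projection. Hence the next iterate again has the form \eqref{eq:form}. Its
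 vector is $z^+=\hat z-\hat z_4e_4$, and the term $(hr/q)\hat z_4^2$ is added to the last
 entry of $D$. Since $\hat z^\top y=0$, we have
 $\varepsilon w^+=-\hat z_4=\varepsilon wd/r$. The complete recursion is
 \begin{align*}
  a^+&=a-\frac{\varepsilon^2a^2}{r}+\frac{\tau^2\varepsilon^2}{\sigma},
  & w^+&=\frac{d}{r}\,w,\\
  b^+&=b-\frac{b^2}{r}+\frac1\sigma,
  & \frac1{h^+}&=\frac1h+\frac{\varepsilon^2w^2}{r},\\
  d^+&=d-\frac{d^2}{r}+\frac1\sigma+\varepsilon^2h^+(w^+)^2,
  & z_1^+&=z_1-\frac{\varepsilon^2aw}{r}.
 \end{align*}
 Here $\sigma=2+\tau\varepsilon^2\leq3$. The initial values are $a_0=h_0=w_0=1$,
 $b_0=d_0=1+x$ and $z_1=0$.

 These formulae also make sense for $\varepsilon=0$ or $\tau=0$. They define positive
 continuous functions $a_t,b_t,d_t,h_t,w_t$ of the parameters, with $a_t\leq1+t$,
 $b_t\geq1/3$ and $h_t\leq1$. Moreover,
 \[
  d^+-b^+=\frac{\varepsilon^2a}{r}(d-b)+\varepsilon^2h^+(w^+)^2,
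 \]
 so that $0\leq d_t-b_t\leq\varepsilon^2\sum_{j=1}^tw_j^2$. In particular $r_t\geq2/3$.

 We claim that $w_t\leq(2/3)^t$. If this holds up to the index $t$, then
 $d_t-b_t\leq\frac14\cdot\frac45<b_t$. Hence $d_t/r_t\leq2/3$, and the claim holds for
 $t+1$. It follows that $1/h_t\leq1+\frac14\cdot\frac32\cdot\frac95<2$. It also follows
 that the series
 \[
  \rho(x,\varepsilon,\tau)=\sum_{t=0}^\infty\frac{a_tw_t}{r_t}
 \]
 converges uniformly, so $\rho$ is continuous. At $\varepsilon=0$ we have $a_t=1$,
 $b_t=d_t=1+2^{-t}x$ and $w_t=2^{-t}$. This gives the stated value of $\rho(x,0,0)$.

 For $\varepsilon,\tau>0$ the iterates converge by Lemma~\ref{lem:conv}. In the limit,
 $z_1=-\varepsilon^2\rho$ and $z^\top y=0$, and the latter equality determines $z_3$.
 Finally $Dy=\Hem y=s$, which determines $D$.
\end{proof}

\subsection{Proof of the Lower Bound}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
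 We use the data \eqref{eq:family2}. For fixed $x$ and $\varepsilon$, the quantities $h$,
 $1/h$ and $z$ in Lemma~\ref{lem:four} are bounded in $\tau$. By \eqref{eq:form} and
 \eqref{eq:inverse}, the norm of $\Hem$ is of exact order $1$ and that of $\Bem$ is of
 exact order $1/\tau$. Hence there are $c_1,c_2>0$, independent of $\tau$, with
 \begin{equation}
  \label{eq:trivial}
  c_1/\tau\leq\kappa(B,\Bem)\leq c_2/\tau.
 \end{equation}

 Put $\hat H=\Psi^{-1}$, $K=\kappa(\Psi,\Bem)$ and
 $\zeta(x,\varepsilon,\tau)=\hat H_{12}/\hat H_{22}$. For some $\alpha>0$ we have
 $\alpha\Hem\preceq\hat H\preceq K\alpha\Hem$. The vector $p=e_1-z_1e_2$ satisfies
 $p^\top\Hem p=\tau$, and $\hat H_{22}\geq\alpha h\geq\alpha/2$. Completing the square, we
 obtain
 \[
  \frac\alpha2(\zeta-z_1)^2\leq\hat H_{22}(\zeta-z_1)^2\leq p^\top\hat Hp\leq K\alpha\tau.
 \]
 Therefore
 \begin{equation}
  \label{eq:key}
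  \kappa(\Psi,\Bem)\geq\frac{(\zeta+\varepsilon^2\rho)^2}{2\tau}.
 \end{equation}

 The function $\zeta$ is tame, so
 $\zeta_0(x,\varepsilon)=\lim_{\tau\to+0}\zeta(x,\varepsilon,\tau)$ exists in
 $[-\infty,\infty]$. Suppose that
 $\zeta_0(x,\varepsilon)=-\varepsilon^2\rho(x,\varepsilon,0)$ for all $x>0$ and
 $0<\varepsilon\leq1/2$. By Lemma~\ref{lem:four}, the function
 \[
  L_{1/2}(x)=-2x\lim_{\varepsilon\to+0}\frac{\zeta_0(x,\varepsilon)}{\varepsilon^2},
  \qquad x>0,
 \]
 would then be tame, contrary to Lemma~\ref{lem:lambert}(a). So the equality fails for
 some pair $(x,\varepsilon)$, which we fix. For this pair $|\zeta+\varepsilon^2\rho|$ is
 bounded away from zero for small $\tau$. The theorem follows from \eqref{eq:trivial} and
 \eqref{eq:key}.
\end{proof}

\begin{example}
 Let $F=\{(i,j)\mid |i-j|\leq k\}$ with $k\geq1$ and $n\geq2k+3$. The vertices $1,2,k+2$
 and $2k+3$ satisfy the hypothesis of Theorem~\ref{thm:lower}. In particular, the lower
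 bound holds for tridiagonal matrices with $n\geq5$.
\end{example}

For patterns without dense rows we obtain a dichotomy.

\begin{corollary}
 Suppose that each row of $F$ has at most $n/3$ entries. There exists a tame
 $\Psi:\cD\to\PD(n)$ with $\kappa(\Psi,\Bem)=o(\kappa(B,\Bem))$ as
 $\kappa(B,\Bem)\to\infty$ if and only if $F$ is block diagonal.
\end{corollary}
\begin{proof}
 Sufficiency is Theorem~\ref{thm:sqrt}. A graph which is not a disjoint union of cliques
 contains an induced path on three vertices. The three corresponding rows of $F$ overlap,
 so together they cover fewer than $n$ indices. Any remaining index serves as the fourth
 vertex in Theorem~\ref{thm:lower}.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}
The two sparse algorithms of Kanamori and Ohara differ only in the projection onto the
secant manifold. The limit of Algorithm~2 solves a convex least-change problem. We have
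shown that the limit of Algorithm~1 is characterized by no tame variational problem,
except for the diagonal and full patterns. This supports the preference for Algorithm~2
expressed in \cite{KO1}.

Our results concern the KL version of the algorithm and the two stated meanings of
simplicity. They do not exclude descriptions by infinite series, such as
Theorem~\ref{thm:block}, and they do not bound the cost of computing $\Bem$ numerically.
The constant in Theorem~\ref{thm:lower} depends on the formula. We have not determined the
best tame approximation for the other patterns, such as block diagonal and arrowhead
patterns, to which Theorem~\ref{thm:lower} does not apply.

\appendix
\section{Proof of Lemma \ref{lem:analytic}}
\label{app:analytic}
We follow the usual argument for an attracting manifold of fixed points. Fix
$(B_0,s_0,y_0)\in\Omega$, and let $G$ be the corresponding limit. Equip the symmetric
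matrices with the inner product $\tr(G^{-1}XG^{-1}Y)$, and put
$\cN=\{\Delta\mid\Delta s_0=0\}$.

The derivative of the DFP map with respect to $B$ is $\Delta\mapsto W\Delta W^\top$, where
$W=I-y_0s_0^\top/s_0^\top y_0$. Its values lie in $\cN$. The difference
$\Delta-W\Delta W^\top$ has the form $y_0\mu^\top+\mu y_0^\top$, which is orthogonal to
$\cN$ because $G^{-1}y_0=s_0$. So this derivative is the orthogonal projection onto $\cN$.
Differentiating the condition that $\Pi(Q)^{-1}-Q^{-1}$ vanishes on $F$ shows that the
derivative of $\Pi$ at $G$ is the orthogonal projection onto $\cL$. Consequently, the
derivative at $G$ of one step of \eqref{eq:em} is a self-adjoint operator on $\cL$. It is
the identity on $\cL\cap\cN$. It has norm less than one on the orthogonal complement
$\mathcal{K}$ of $\cL\cap\cN$ in $\cL$.

By regularity, $\Delta\mapsto\Delta s_0$ is an isomorphism from $\mathcal{K}$ onto $\R^n$.
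Let $r=Bs-y$, and let $\xi$ consist of $s-s_0$, $y-y_0$ and the component of $B-G$ in
$\cL\cap\cN$. Then $(\xi,r)$ is an analytic coordinate system near $(G,s_0,y_0)$. All
points with $r=0$ are fixed by the iteration. So one step has the form
\[
 (\xi,r)\longmapsto\big(\xi+A_1(\xi,r)r,\ A_2(\xi,r)r\big)
\]
with analytic matrices $A_1$ and $A_2$, and $\|A_2(0,0)\|<1$ in a suitable norm.

Extend $A_1$ and $A_2$ holomorphically to a complex neighborhood $\|\xi\|,\|r\|<\delta$ on
which $\|A_1\|\leq C$ and $\|A_2\|\leq\theta<1$. The open set defined by $\|r\|<\delta$
and $\|\xi\|+C\|r\|/(1-\theta)<\delta$ is invariant, and the iterates converge uniformly
on it. The orbit of $(B_0,s_0,y_0)$ enters this set after finitely many analytic steps.
The same number of steps therefore maps a complex neighborhood of these data into the set.
On that neighborhood the holomorphic extensions of $B^{(t)}$ converge locally uniformly.
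Both assertions follow from the Weierstrass convergence theorem. \qed

\section{Proof of Lemma \ref{lem:lambert}(b)}
\label{app:holder}
Put $\ell_k=(x\,d/dx)^kL_\lambda$ and $f_k=(x\,d/dx)^k(x/(1+x))$. By \eqref{eq:lambert} we
have $\ell_k(\lambda x)=\ell_k(x)-f_k(x)$. The only pole of $f_k$ is at $-1$, and its order
is $k+1$.

An algebraic differential equation for $L_\lambda$ gives a nonzero polynomial
$P\in\mathbb{C}(x)[Y_0,\ldots,Y_N]$ which vanishes at $(\ell_0,\ldots,\ell_N)$. Choose
such a $P$ with the least leading monomial in the graded lexicographic order, and with
leading coefficient one. Define
\[
 (\Sigma P)(x,Y)=P(\lambda x,Y_0-f_0(x),\ldots,Y_N-f_N(x)).
\]
This polynomial also vanishes at $(\ell_0,\ldots,\ell_N)$ and has the same leading term.
Minimality gives $\Sigma P=P$.

The map $\Sigma$ commutes with each $\partial/\partial Y_k$, and $P$ has positive degree.
Taking suitable partial derivatives, we obtain a $\Sigma$-invariant polynomial
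$\sum_kc_k(x)Y_k+g(x)$ of degree exactly one. Invariance gives $c_k(\lambda x)=c_k(x)$, so
the rational functions $c_k$ are constants, not all zero. It also gives
\[
 g(\lambda x)-g(x)=\sum_kc_kf_k(x).
\]
The right-hand side has exactly one pole, at $-1$. Hence $g$ has a pole at $-\lambda^j$
for some $j\in\Z$. Let $j_-$ and $j_+$ be the least and the greatest such $j$. The
left-hand side then has poles at the two distinct points $-\lambda^{j_--1}$ and
$-\lambda^{j_+}$, which is a contradiction. \qed

\end{document}
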